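# Two-stage distributionally robust model predictive control: sharp performance bounds and small-noise minimax optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper sharpens the asymptotic cost bound of Zheng, Huang and Zhu for two-stage distributionally robust model predictive control (TSDR-MPC). We consider linear plants with positive definite weights, for which either the LQR input is always admissible or the plant is Schur stable with bounded inputs. Let $\varepsilon$ be the radius of a Wasserstein set containing the zero distribution, and let $\bar\mu$, $\bar\Sigma$ bound the disturbance mean and covariance. We show that a global cost bound vanishing with these quantities exists if and only if all nominal closed-loop trajectories converge to the origin, which the original hypotheses do not ensure. In that case the cost, including violation penalties, is $O(\varepsilon+\bar\mu^2+\operatorname{tr}\bar\Sigma)$. For centered samples and a sufficiently strong penalty, $\varepsilon$ improves to $\min\{\varepsilon^2,\varepsilon\}$. These exponents are optimal. When the LQR input is always admissible, we also find the exact small-noise minimax cost over all causal controllers and prove that TSDR-MPC attains it. This last result requires explicit conditions on the penalty and horizon, centered samples, and $\varepsilon^2+\bar\mu^2=o(\operatorname{tr}\bar\Sigma)$.

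## I. Introduction

Model predictive control (MPC) cannot enforce state constraints with certainty when disturbances are unbounded. If their distribution is also unknown, a natural design penalizes violations and minimizes the worst expected cost over an ambiguity set. One then wants to know how the closed-loop cost depends on the disturbance and on the size of that set.

Zheng, Huang and Zhu [1] introduced such a design, TSDR-MPC, in which a second-stage linear program prices the violations and the ambiguity set is a Wasserstein ball. Their main result, [1, Theorem 3], bounds the average quadratic cost by $\bar\sigma_1(\varepsilon)+\bar\sigma_2(\bar\mu)+\bar\sigma_3(\operatorname{tr}\bar\Sigma)$ with $\bar\sigma_i\in\mathcal K_\infty$. Near zero, the functions constructed there have orders $\varepsilon^{1/6}$, $\bar\mu^{1/2}$ and at best $(\operatorname{tr}\bar\Sigma)^{1/2}$. The argument adapts that of Köhler and Zeilinger [2], whose bound for nonlinear stochastic MPC also scales with the square root of the variance.

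Bounds linear in the variance are known for other controllers. They hold for indirect-feedback stochastic MPC with zero-mean noise [3]. For bounded zero-mean noise, McAllister and Mohajerin Esfahani [4] prove such a bound for distributionally robust MPC, and give conditions under which its long-run cost equals the LQR cost. For arbitrary disturbances, the relaxed-initial-state scheme of [5] has a cost bound linear in the disturbance energy. That scheme has no ambiguity set, and its gain is not shown to be optimal. Among recent distributionally robust schemes, [6] assumes compact support, while [7] allows unknown means and unbounded noise and guarantees feasibility and risk constraints.

To our knowledge, these works determine neither the true dependence of TSDR-MPC on the radius nor the best achievable constant when violations are charged. We address both questions for the controller of [1], under Assumption 1 below. Our contributions are the following.

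1) *Exact range of validity.* The bound of [1] holds for all initial states and all $\varepsilon\ge0$ exactly when the nominal closed loop converges globally (Theorem 1). Example 1 meets the assumptions of [1] and violates its conclusion. We give explicit design conditions for convergence.

2) *Optimal exponents.* Whenever the bound holds, it holds in the form $c(\varepsilon+\bar\mu^2+\operatorname{tr}\bar\Sigma)$, without time averaging and with violations included. The disturbances need not be independent, and their law need not lie in the ambiguity set.

3) *Second-order dependence on the radius.* A strong penalty keeps the Wasserstein multiplier large. For centered or recorded samples, this replaces $\varepsilon$ by $\min\{\varepsilon^2,\varepsilon\}$.

4) *The optimal constant.* We prove a small-noise lower bound for every causal controller (Theorem 2). With a strong penalty, a suitable long horizon, centered samples and $\varepsilon^2+\bar\mu^2=o(\operatorname{tr}\bar\Sigma)$, TSDR-MPC attains it if the LQR input is always admissible. For Schur stable plants with bounded inputs, it does so up to an explicit factor.

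Section II states the problem. Section III compares TSDR-MPC with its nominal counterpart, and Section IV proves the main theorems. Section V gives the examples, and Section VI concludes.

## II. Problem Statement

### A. System Dynamics

The plant is
$$x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad u_k\in\mathcal U,\tag{1}$$
where $\mathcal U$ is closed and convex with $0$ in its interior. The soft state constraint is $\mathcal X=\{x:F_0x+G_0\le0\}$, with $G_0<0$ componentwise.

Let $\mathcal F_k$ be the information available when $u_k$ is chosen, including all earlier disturbances. A disturbance process is *admissible* if
$$\|\mathbb E[w_k\mid\mathcal F_k]\|\le\bar\mu,\qquad \operatorname{Cov}(w_k\mid\mathcal F_k)\preceq\bar\Sigma .\tag{2}$$
This covers the independent disturbances of [1]. Over a horizon $N$, the predicted states $\bar x=(x_1,\dots,x_N)$ starting from $x$ are written $\bar x=\bar Ax+\bar B\bar u+\bar D\bar w$.

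Let $(A,B)$ be stabilizable and let $l(x,u)=\|x\|_Q^2+\|u\|_R^2$ with $Q,R\succ0$. Denote by $P$ the stabilizing Riccati solution, and put $S=R+B^TPB$, $K=-S^{-1}B^TPA$ and $A_K=A+BK$. Then
$$l(x,u)+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u-Kx\|_S^2.\tag{3}$$
Let $\rho$ be the operator norm of $A_K$ for $\|\cdot\|_P$, and let $\chi=\lambda_{\max}(Q^{-1}P)\ge1$. By (3), $\rho^2\le1-1/\chi$.

**Assumption 1.** One of the following holds.

- (U1) $Kx\in\mathcal U$ for all $x$. We then set $K_f=K$.
- (U2) $A$ is Schur stable and $\mathcal U$ is bounded. We then set $K_f=0$.

In both cases $A_f=A+BK_f$ is Schur stable. Case (U1) includes $\mathcal U=\mathbb R^{n_u}$. It is the form in which [1, Assumption 3] is used in the stability proof there, since the LQR input is applied at predicted states that are unbounded. The input-constrained double integrator simulated in [1] falls under neither case.

### B. Ambiguity Set

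As in [1], the transport cost is $c_W(\bar w,\bar w')=\frac12\|\bar w-\bar w'\|_{C_s}^2$ with $C_s=(F\bar D)^TCF\bar D\succ0$, where $F=\operatorname{diag}(F_0,\dots,F_0)$ and $C\succ0$. In particular, $D$ is injective. Let $W_C$ be the minimal expected transport cost. Given $\mathcal F_k$-measurable samples $\bar w_k^1,\dots,\bar w_k^n$ with empirical law $\mathbb Q_k$, define
$$\mathcal P_k=\{\mathbb P:W_C(\mathbb P,\mathbb Q_k)\le\varepsilon\},\qquad\varepsilon\ge0,\tag{4}$$
$$m_k=\frac1n\sum_\sigma\bar w_k^\sigma,\qquad s_k=\frac1n\sum_\sigma c_W(\bar w_k^\sigma,0),\qquad r_k=\sqrt{\varepsilon+s_k}.\tag{5}$$
We use three alternative conditions on the samples, each imposed for all $k$.

- (S1) $s_k\le\varepsilon$. This says $\delta_0\in\mathcal P_k$ and is one half of [1, Assumption 2].
- (S2) *Centered samples:* $s_k\le\varepsilon$ and $m_k=0$.
- (S3) *Recorded samples:* $\mathbb E\|\bar w_k^\sigma\|^2\le N(\bar\mu^2+\operatorname{tr}\bar\Sigma)$. This holds for fixed windows of past disturbances.

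### C. Two-Stage Distributionally Robust MPC

For penalty weights $h\ge0$, let $p(x)=h^T(F_0x+G_0)_+$. The second-stage cost is
$$V_c=\bar p(\bar x)=\sum_{i=1}^Np(x_i)+p_f(x_N).\tag{6}$$
With $p_f=0$, this is the value of the second-stage linear program of [1]. We also allow a terminal penalty $p_f\ge0$ that is convex, Lipschitz and zero near the origin. Then $\bar p$ has the same properties, so $\bar p(\zeta)/\|\zeta\|^2$ is bounded.

Let $\bar Q=\operatorname{diag}(Q,\dots,Q,P)$, $\bar R=\operatorname{diag}(R,\dots,R)$ and $V_q=\|x\|_Q^2+\|\bar x\|_{\bar Q}^2+\|\bar u\|_{\bar R}^2$. Write $z=(z_1,\dots,z_N)=\bar Ax+\bar B\bar u$ for the nominal prediction. At $x=x_k$, TSDR-MPC applies the first input of the solution of
$$\min_{\bar u\in\mathcal U^N,\ \|z_N\|^2\le l_c\|x\|^2}\ \sup_{\mathbb P\in\mathcal P_k}\mathbb E_{\mathbb P}[V_q+V_c].\tag{7}$$
We take $l_c>\max\{\|A_K^N\|^2,\|A_f^N\|^2\}$, so the inputs generated by $K_f$ are feasible. The objective is strongly convex in $\bar u$ and continuous in all its data. Hence the solution is unique and measurable.

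We charge violations in the performance measure:
$$L(x,u)=l(x,u)+p(x),\qquad \mathcal J=\limsup_{\bar N\to\infty}\frac1{\bar N}\sum_{k<\bar N}\mathbb E\,L(x_k,u_k).\tag{8}$$
The bound stated in [1, Theorem 3] is
$$\limsup_{\bar N\to\infty}\frac1{\bar N}\sum_{k<\bar N}\mathbb E\,l(x_k,u_k)\le\bar\sigma_1(\varepsilon)+\bar\sigma_2(\bar\mu)+\bar\sigma_3(\operatorname{tr}\bar\Sigma).\tag{9}$$

Assumption 1 is in force throughout. The letter $c$ denotes constants that may change between lines. They may depend on the plant and on the design, including $N$ and $h$. They never depend on $x_0$, $k$, $\varepsilon$, $n$, the samples or the disturbances.

## III. Reformulation and Sensitivity of TSDR-MPC

Put $v=(C_s/2)^{1/2}\bar w$, $D_s=\bar D(C_s/2)^{-1/2}$ and $Y=D_s^T\bar QD_s$. The transport cost becomes $\|v-v'\|^2$, and every law in $\mathcal P_k$ satisfies $\mathbb E\|v\|^2\le2r_k^2$.

Let $\bar u^K$ be the LQR input sequence from $x$, and let $H=\bar R+\bar B^T\bar Q\bar B$. Summing (3) shows that the objective in (7) equals
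$$\|x\|_P^2+\|\bar u-\bar u^K\|_H^2+\Theta(z),\qquad \|\bar u-\bar u^K\|_H^2=\sum_{i<N}\|u_i-Kz_i\|_S^2,\tag{10}$$
where $z_0=x$ and
$$\Theta(z)=\sup_{\mathbb P\in\mathcal P_k}\mathbb E_{\mathbb P}f_z(v),\qquad f_z(v)=2z^T\bar QD_sv+v^TYv+\bar p(z+D_sv).\tag{11}$$
The function $\Theta$ is finite and convex.

### A. The nominal system

The *nominal problem* is (7) with $\mathcal P_k=\{\delta_0\}$, for which $\Theta=\bar p$. Let $u^0(x)$ be its first input and put $T(x)=Ax+Bu^0(x)$. We call the design *nominally convergent* if $T^k(x)\to0$ for every $x$.

Fix $\delta_*>0$ such that $\|x\|_P\le\delta_*$ implies $Kx\in\mathcal U$ and $p(x)=p_f(x)=0$.

**Lemma 1.** The map $u^0$ is continuous, equals $Kx$ for $\|x\|_P\le\delta_*$, and satisfies $\|u^0(x)-K_fx\|\le c$. At every state, the TSDR-MPC input satisfies
$$\|u_k-u^0(x_k)\|\le c(r_k+\sqrt{r_k}).\tag{12}$$

The proof is in Appendix A.

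We next give sufficient conditions for nominal convergence. Put $V_0=\|\cdot\|_P^2+p+p_f$. Let $V_j(x)$ be the minimum of $\sum_{i<j}L(z_i,u_i)+V_0(z_j)$ over inputs in $\mathcal U$, with no terminal constraint. Let $V_\infty(x)$ be the infimum of $\sum_{i\ge0}L(z_i,u_i)$. These functions are convex. The feedback $K_f$ provides $\Gamma>1$ with $V_\infty(x)\le\Gamma\|x\|_Q^2$. Set
$$q=1-1/\Gamma,\qquad\alpha_N=\Gamma^2q^N.$$

**Proposition 1.** The design is nominally convergent in each of the following cases.

(a) $p_f=0$, $\alpha_N<1$ and $l_c\ge\Gamma q^N\lambda_{\max}(Q)/\lambda_{\min}(P)$. In this case
$$V_N(T(x))\le V_N(x)-(1-\alpha_N)L(x,u^0(x)),\tag{13}$$
and $\alpha_N$ can be replaced by $0$ whenever $q^NV_N(x)\le\delta_*^2$.

(b) (U1) holds, $N\ge1$ is arbitrary, and $p_f(x)=h_f(\|x\|_*-1)_+$. Here $\|\cdot\|_*$ is a polyhedral norm with unit ball in $\mathcal X$ and $\|A_Kx\|_*\le\beta\|x\|_*$ for some $\beta<1$. The weight satisfies $h_f\ge\beta c_*/(1-\beta)$, where $c_*$ is the Lipschitz constant of $p$ in this norm. Finally, $l_c\lambda_{\min}(P)\|x\|^2\ge V_0(x)$ for all $x$.

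The proof is in Appendix B. Both parts use standard tools. Part (a) follows the horizon estimates of [8], [9] and the finite-horizon exactness argument of [10]. Part (b) is in the spirit of the softened terminal constraints of [11], and it keeps the second stage a linear program.

### B. Adaptive constraint tightening

Estimate (12) is too weak near the origin. To refine it, define
$$\underline\gamma=\lambda_{\max}(Y),\qquad \gamma_h=\sup_{v\ne0}\frac{v^TYv+\bar p(D_sv)}{\|v\|^2}.\tag{14}$$
The number $\underline\gamma$ is the lower limit on the Wasserstein multiplier in [1, Theorem 1]. Near the origin, the effective lower limit is $\gamma_h$, because the adversary can always move a small mass across the constraint boundary. When $\gamma_h$ is large, this use of the transport budget leaves the worst-case mean almost unchanged.

**Proposition 2.** There is $\delta\in(0,\delta_*]$ such that $\|x_k\|_P\le\delta$ and $r_k\le\delta$ imply
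$$\|u_k-Kx_k\|_S\le c\,r_k.\tag{15}$$
If $\theta>0$ satisfies $(1+1/\theta)\underline\gamma<\gamma_h$, then, with $\delta$ and $c$ depending on $\theta$, they also imply
$$\|u_k-Kx_k\|_S\le\theta\|A_Kx_k\|_P+c(\|m_k\|+r_k^2).\tag{16}$$

The proof is in Appendix C. It uses the description of worst-case laws through dual maximizers [12], which we rederive in the form needed. Lower bounds on the multiplier also appear in statistical analyses of Wasserstein models [13]. For smooth problems, the optimizer typically moves in proportion to the Wasserstein distance [14], which here is $\sqrt\varepsilon$. Under (S2), the additive term in (16) has order $\varepsilon$.

A value of $\theta$ that is allowed in (16) and satisfies $(1+\theta)\rho<1$ exists exactly when
$$(1-\rho)\gamma_h>\underline\gamma.\tag{17}$$
To verify (17), fix any $\varrho>0$ and measure the strength of the penalty by
$$\kappa=\varrho^{-2}\min_{\|x\|_P=\varrho}p(x).\tag{18}$$

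**Lemma 2.** $\gamma_h\ge\big(1+\kappa/(1+\ln N)\big)\underline\gamma$.

*Proof.* Let $v$ be a unit eigenvector of $Y$ for $\underline\gamma$. Let $a_1\ge\dots\ge a_N$ be the $P$-norms of the blocks of $D_sv$. Since $P\succeq Q$, we have $\sum_i a_i^2\ge\underline\gamma$. Since $\sum_{i\le N}1/i\le1+\ln N$, some $j$ satisfies $ja_j^2\ge\underline\gamma/(1+\ln N)$.

Put $v'=(\varrho/a_j)v$. At least $j$ blocks of $D_sv'$ have $P$-norm at least $\varrho$, and $p$ is nondecreasing along rays. Hence $\bar p(D_sv')\ge j\kappa\varrho^2=\kappa ja_j^2\|v'\|^2$. Insert $v'$ in (14). ∎

If $\mathcal X$ is bounded and $h=\tau h^0$ with $h^0>0$, a large $\varrho$ makes $\kappa$ a positive multiple of $\tau$. Thus (17) holds for all large $\tau$.

## IV. Stability Analysis

We first bound every individual trajectory. In general, put $d_k=\|w_k\|+r_k$. If (17) holds, one may instead put
$$d_k=\|w_k\|+\|m_k\|+\min\{r_k^2,r_k\}.$$

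**Proposition 3.** Suppose that the design is nominally convergent. There is $\lambda\in(0,1)$ such that, for all initial states, radii, samples and disturbance sequences,
$$\|x_k\|+\|u_k\|\le c\Big(\lambda^k\|x_0\|+\sum_{j=0}^k\lambda^{k-j}d_j\Big).\tag{19}$$

*Proof.* For either choice of $d_k$, we have $r_k\le1+d_k$, and $r_k\to0$ as $d_k\to0$. Since $\|Bu\|_P\le\|u\|_S$, Proposition 2 gives $\beta<1$ and $c_0$ such that
$$\|x_{k+1}\|_P\le\beta\|x_k\|_P+c_0d_k\qquad\text{if }\|x_k\|_P\le\delta,\ r_k\le\delta.\tag{20}$$
Lemma 1 gives $\|u_k-K_fx_k\|\le c(1+d_k)$ at every state. Write $\Delta=\sum_{j=k}^{k+J-1}d_j$. As $A_f$ is Schur stable,
$$\|x_{k+J}\|_P\le\|A_f^Jx_k\|_P+c_1(1+\Delta),\tag{21}$$
with $c_1$ independent of $J$. We also have
$$\|u_k\|+\|x_{k+1}\|\le c(\|x_k\|+d_k).\tag{22}$$
In the region of (20), this follows from Proposition 2. Outside it, $\|x_k\|+d_k$ is bounded away from zero and absorbs the additive constant in the global bound.

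Let $R_0=\max\{4c_1,\delta\}$. The map $T$ is continuous, small open $P$-balls are invariant under $T$, and every trajectory enters them. By compactness, $T^J\to0$ uniformly on $\{\|x\|_P\le R_0\}$. Choose $J$ so that $\|T^J(x)\|_P\le\delta/4$ on this set, $\beta^J\le1/2$, and $\|A_f^Jx\|_P\le\|x\|_P/4$ for all $x$.

By (12), $\|x_{j+1}-T(x_j)\|\to0$ as $d_j\to0$, uniformly in $x_j$. Since $T$ is uniformly continuous on compact sets, there is $\Delta_0>0$ such that $\Delta\le\Delta_0$ and $\|x_k\|_P\le R_0$ imply
$$\|x_{k+J}-T^J(x_k)\|_P\le\delta/4 .$$
Decrease $\Delta_0$ so that $d_j\le\Delta_0$ also implies $r_j\le\delta$ and $c_0d_j\le(1-\beta)\delta$. We claim that
$$\|x_{k+J}\|_P\le\tfrac12\|x_k\|_P+c\Delta.\tag{23}$$
There are four cases.

1) If $\Delta>\Delta_0$, use (21) and $1\le\Delta/\Delta_0$.

2) If $\|x_k\|_P\ge R_0$, use (21) and $c_1\le\|x_k\|_P/4$.

3) If $\Delta\le\Delta_0$ and $\delta\le\|x_k\|_P\le R_0$, then $\|x_{k+J}\|_P\le\delta/2$.

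4) If $\Delta\le\Delta_0$ and $\|x_k\|_P\le\delta$, the state stays in the region of (20) for $J$ steps. Iterate (20).

Iterating (23), and using (22) within each block, gives (19) with $\lambda=2^{-1/J}$. ∎

**Theorem 1.** Under Assumption 1, the following are equivalent. Statements (ii) and (iii) range over all $x_0$, all $\varepsilon\ge0$, $\bar\mu\ge0$, $\bar\Sigma\succeq0$, all admissible disturbances and all samples satisfying (S1).

(i) The design is nominally convergent.

(ii) The bound (9) holds with some $\bar\sigma_1,\bar\sigma_2,\bar\sigma_3\in\mathcal K_\infty$.

(iii) There are $c$ and $\lambda\in(0,1)$ such that, for all $k$,
$$\mathbb E\,L(x_k,u_k)\le c\big(\lambda^k\|x_0\|^2+\varepsilon+\bar\mu^2+\operatorname{tr}\bar\Sigma\big).\tag{24}$$

If (i) and (17) hold, and the samples satisfy (S2) or (S3), then
$$\mathbb E\,L(x_k,u_k)\le c\big(\lambda^k\|x_0\|^2+\min\{\varepsilon^2,\varepsilon\}+\bar\mu^2+\operatorname{tr}\bar\Sigma\big).\tag{25}$$

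*Proof.* Assume (i). Since $L\le c(\|x\|^2+\|u\|^2)$, (19) and the Cauchy–Schwarz inequality give
$$\mathbb E\,L(x_k,u_k)\le c\big(\lambda^k\|x_0\|^2+\sup_j\mathbb E\,d_j^2\big).$$
By (2), $\mathbb E\|w_j\|^2\le\bar\mu^2+\operatorname{tr}\bar\Sigma$. Under (S1), $r_j^2\le2\varepsilon$. This proves (iii), which implies (ii).

Assume (ii), and take $\varepsilon=0$, $w\equiv0$ and $\mathbb Q_k=\delta_0$. Every nominal trajectory then has zero average cost. It therefore enters $\{\|x\|_P\le\delta_*\}$, where $T=A_K$, and converges to zero. This proves (i).

For (25), use the second choice of $d_j$. With $\omega(a)=\min\{a^2,a\}$,
$$d_j^2\le3\|w_j\|^2+3\|m_j\|^2+12\,\omega(\varepsilon)+12\,\omega(s_j).$$
Under (S2), $m_j=0$ and $\omega(s_j)\le\omega(\varepsilon)$. Under (S3), $\|m_j\|^2+\omega(s_j)\le cs_j$ and $\mathbb Es_j\le c(\bar\mu^2+\operatorname{tr}\bar\Sigma)$. ∎

**Remark 1.** No causal controller improves the orders $\bar\mu^2$ and $\operatorname{tr}\bar\Sigma$. Let $e$ be a unit leading eigenvector of $D^TQD\succ0$. Take $w_k=\pm\bar\mu e+\tilde w_k$, where the $\tilde w_k$ are independent and centered with covariance $\bar\Sigma$. Choose the sign so that $\pm(Ax_k+Bu_k)^TQDe\ge0$. This process is admissible, and
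$$\mathbb E\|x_{k+1}\|_Q^2\ge\lambda_{\max}(D^TQD)\bar\mu^2+\operatorname{tr}(D^TQD\bar\Sigma).$$
Sharpness in $\varepsilon$ is shown in Section V.

The constant in Theorem 1 comes from a compactness argument and is not explicit. We now determine the best coefficient of the covariance for small noise. Define
$$\Lambda(\Sigma)=\sup\Big\{\sum_ja_jV_\infty(Dw^j):\ a_j>0,\ \sum_ja_jw^j(w^j)^T\preceq\Sigma\Big\},\tag{26}$$
where the sums are finite. The next lemma is an instance of moment duality [15].

**Lemma 3.** For $\Sigma\succ0$,
$$\Lambda(\Sigma)=\min\{\operatorname{tr}(M\Sigma):\ M=M^T,\ w^TMw\ge V_\infty(Dw)\ \text{for all }w\}.\tag{27}$$
Every feasible $M$ satisfies $M\succeq(1+\kappa)D^TPD$.

*Proof.* Each feasible $M$ clearly gives an upper bound on (26). On the semidefinite cone, $\Lambda$ is finite, superadditive and positively homogeneous, hence concave. Let $M$ be a supergradient at $\Sigma$. By homogeneity, $\Lambda(\Sigma)=\operatorname{tr}(M\Sigma)$ and $\Lambda(\Sigma')\le\operatorname{tr}(M\Sigma')$ for all $\Sigma'\succeq0$. Taking $\Sigma'=ww^T$ shows that $M$ is feasible.

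Summing (3) gives $V_\infty\ge\|\cdot\|_P^2+p$. Scaling $w$ so that $\|Dw\|_P=\varrho$ proves the last claim. ∎

Let $R_1$ be the Lipschitz constant of $p$ for $\|\cdot\|_P$, divided by $1-\rho$.

**Assumption 2.** The conditions of Proposition 1(a) hold, $\alpha_N\le1/2$, and $\kappa\ge3\chi(1+\ln N)$. In case (U1), also $4R_1^2q^N\le\delta_*^2$.

This assumption can be met whenever $\mathcal X$ is bounded. For $h=\tau h^0$ with $h^0>0$, one can take $\kappa$, $\Gamma$ and $R_1$ proportional to $\tau$. For fixed $l_c>0$ and large $\tau$, Assumption 2 then holds for all $N$ with $b_1\tau\ln\tau\le N\le e^{b_2\tau}$, where $b_1,b_2>0$ do not depend on $\tau$.

Put $\vartheta=1$ in case (U1) and $\vartheta=1+2\alpha_N$ in case (U2).

**Lemma 4.** Let Assumption 2 hold and let $M$ be feasible in (27). For every sufficiently small $\eta>0$, there is a function $W\ge0$ with the following properties, where $c$ does not depend on $\eta$.

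- (W1) $W(x)=2\|x\|_P^2$ for $\|x\|_P\le\eta$.
- (W2) $|W(x)-W(x')|\le c(\|x\|+\|x'\|)\|x-x'\|$.
- (W3) $W(T(x))\le W(x)-L(x,u^0(x))$.
- (W4) $W(Dw)\le\vartheta\,w^TMw+c\eta^2\|w\|^2$.

The proof is in Appendix D.

**Theorem 2.** Let Assumption 1 hold. Fix $\Sigma_0\succ0$ and let $\bar\Sigma=t\Sigma_0$ with $t>0$.

(a) For every $\xi>0$ and all sufficiently small $t$, there is an i.i.d. zero-mean disturbance with covariance at most $t\Sigma_0$ under which every causal controller with inputs in $\mathcal U$ has
$$\mathcal J\ge(\Lambda(\Sigma_0)-\xi)\,t.\tag{28}$$

(b) Let Assumption 2 and (S2) hold. There is $c$ such that, for every $\xi>0$ and all sufficiently small $t+\varepsilon+\bar\mu$, TSDR-MPC satisfies
$$\mathcal J\le(\vartheta\Lambda(\Sigma_0)+\xi)\,t+c(\varepsilon^2+\bar\mu^2)\tag{29}$$
for all initial states and all admissible disturbances.

In particular, suppose that (U1), Assumption 2 and (S2) hold, and that $\varepsilon^2+\bar\mu^2=o(t)$ as $t\to0$. Then the minimax value of $\mathcal J$ over all causal controllers and the worst-case value of $\mathcal J$ under TSDR-MPC both equal $(1+o(1))\Lambda(\bar\Sigma)$.

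*Proof of (a).* Choose $a_j,w^j$ feasible in (26) for $\Sigma_0$, with $\Lambda':=\sum_ja_jV_\infty(Dw^j)>\Lambda(\Sigma_0)-\xi$. Constants in this part may depend on that choice, but not on $t$ or the controller. Let $\tilde w$ equal $w^j$ with probability $ta_j$, and $0$ otherwise. Let the $w_k$ be independent copies of $w=\tilde w-\mathbb E\tilde w$. Their covariance is at most $t\Sigma_0$, and $\mathbb E\tilde w=O(t)$.

Put $I(y)=\mathbb EV_\infty(y+Dw)-V_\infty(y)$. Jensen's inequality gives $I\ge0$. The function $V_\infty$ is convex, nonnegative and quadratically bounded, so it satisfies the estimate in (W2); see Appendix D. Expanding the finite expectation therefore gives $I(y)=t\Lambda'+O(t^{5/4})$ for $\|y\|\le t^{1/4}$. For $\|y\|>t^{1/4}$, we have $t\Lambda'\le\Lambda't^{1/2}\|y\|^2$. Thus, for all $y$,
$$I(y)\ge t\Lambda'-ct^{5/4}-ct^{1/2}\|y\|^2 .$$

We may assume $\mathcal J<\infty$. Let $y_k=Ax_k+Bu_k$. The Bellman inequality $L(x_k,u_k)+V_\infty(y_k)\ge V_\infty(x_k)$ yields
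$$\sum_{k<\bar N}\mathbb EL(x_k,u_k)+\mathbb EV_\infty(x_{\bar N})\ge\sum_{k<\bar N}\mathbb EI(y_k).$$
Also, $\mathbb E\|y_k\|^2\le\mathbb E\|x_{k+1}\|^2\le c\,\mathbb EL(x_{k+1},u_{k+1})$. Since $\mathcal J<\infty$, the values $\mathbb EL(x_{\bar N},u_{\bar N})$ are bounded along a subsequence, and so are the values $\mathbb EV_\infty(x_{\bar N})$. Dividing by $\bar N$ along this subsequence gives
$$(1+ct^{1/2})\mathcal J\ge t\Lambda'-ct^{5/4}.$$
This proves (28).

*Proof of (b).* Take $\theta=1/(2\chi)$, so that $\rho\le1-\theta$. Lemma 2 gives $\gamma_h\ge(1+3\chi)\underline\gamma$. Hence (16) applies with this $\theta$, and (17) holds. Proposition 1(a) gives nominal convergence, so (25) holds.

Let $M$ attain (27) for $\Sigma_0$, and take $W$ from Lemma 4 with $\eta\le\delta$. Put $a=\varepsilon+\bar\mu$, and let $t+a$ be small in terms of $\eta$. Only constants written $c_\eta$ depend on $\eta$. Drop the time index and write the next state as $y+e$, where
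$$y=Ax+Bu+D\,\mathbb E[w\mid\mathcal F],\qquad e=D(w-\mathbb E[w\mid\mathcal F]).$$

1) *The control step.* We claim that
$$L(x,u)+W(y)-W(x)\le ca^2+c_\eta a^{1/4}\|x\|^2.\tag{30}$$
If $\|x\|_P\le\eta$, then (16) gives $\|u-Kx\|_S\le\theta\rho\|x\|_P+ca$. Hence $\|y\|_P\le(1-\theta^2)\|x\|_P+ca\le\eta$. By (W1) and (3), the left side of (30) is at most
$$2\|u-Kx\|_S^2-l(x,u)+ca(\|x\|+a)\le2\theta^2\|x\|_P^2-\|x\|_Q^2+ca(\|x\|+a).$$
Since $2\theta^2P\preceq Q/2$, this is at most $ca^2$.

If $\|x\|_P>\eta$, then (12) gives $\|u-u^0(x)\|+\|y-T(x)\|\le ca^{1/4}$. Lemma 1 also gives $\|u^0(x)\|\le c\|x\|$. By (W2) and (W3), the left side of (30) is at most $ca^{1/4}(\|x\|+a^{1/4})\le c_\eta a^{1/4}\|x\|^2$.

2) *The noise step.* We claim that
$$\mathbb E[W(y+e)\mid\mathcal F]-W(y)\le t\big(\vartheta\Lambda(\Sigma_0)+c\eta^2\big)+c_\eta t^{1/4}(t+\|y\|^2).\tag{31}$$
Suppose that $\|y\|_P\le t^{1/4}\le\eta/2$, and consider
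$$W(y+e)-W(y)-W(e)-4y^TPe.$$
By (W1), this vanishes when $\|e\|_P\le\eta/2$. Otherwise $\|y\|_P\le\|e\|_P$, and (W2) bounds it by $c\|y\|\|e\|\le c_\eta t^{1/4}\|e\|^2$. Taking conditional expectations and using (W4) gives (31).

If $\|y\|_P>t^{1/4}$, then (W2) bounds the left side of (31) by $c(\|y\|\sqrt t+t)\le ct^{1/4}\|y\|^2$.

3) *Averaging.* By (25), $\limsup_k\mathbb E\|x_k\|^2\le c(t+a^2)$. The same holds for $y_k$, which is the conditional mean of $x_{k+1}$. Add (30) and (31), take expectations and average over time. Since $W\ge0$,
$$\mathcal J\le t\big(\vartheta\Lambda(\Sigma_0)+c\eta^2\big)+ca^2+c_\eta(t+a)^{1/4}(t+a^2).$$
Choose $\eta$ with $c\eta^2\le\xi/2$. Then take $t+a$ so small that $c_\eta(t+a)^{1/4}\le\min\{1,\xi/2\}$. ∎

**Remark 2.** With $\mathbb Q_k=\delta_0$ and $\varepsilon=\frac N2\lambda_{\max}(C_s)(\bar\mu^2+\operatorname{tr}\bar\Sigma)$, the set $\mathcal P_k$ contains the law of every admissible disturbance window. If $\bar\mu^2=o(t)$, this radius satisfies $\varepsilon^2=o(t)$. Under (U1) and Assumption 2, covering all admissible laws therefore costs nothing to first order.

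**Remark 3.** Lemma 3 gives $\Lambda(\bar\Sigma)\ge(1+\kappa)\operatorname{tr}(D^TPD\bar\Sigma)$. When $\kappa>0$, the classical LQR value is thus unattainable for the worst case of $\mathcal J$. The disturbances used in the lower bound are rare jumps of fixed size.

## V. Examples

All three examples use $N=1$, $p_f=0$, $l_c=5$ and $\mathbb Q_k=\delta_0$. The first two use
$$A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix},\qquad Q=I,\qquad R=1.$$
Then $P=\operatorname{diag}(2,1)$, $K=0$ and $z_1=(u,x^{(1)})$.

**Example 1 (failure of (9)).** Let $D=B$, $\mathcal U=[-2,2]$ and
$$p(x)=12\big(|x^{(1)}-2x^{(2)}|-1\big)_++12\big(|x^{(1)}|-10\big)_+ .$$
Both constraint sets are compact, and the LQR input is always admissible. If $x^{(1)}\ge3/2$, every $u\in\mathcal U$ meets the terminal constraint, and the nominal objective is $3u^2-12u$ plus a constant. Hence $u^0(x)=2$. By (12), for small $\varepsilon$ we have $u_k\ge3/2$ whenever $x_k^{(1)}\ge3/2$.

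Let the $w_k$ be i.i.d., equal to $4$ with probability $\pi_0>0$ and to $0$ otherwise. Take $\bar\mu=4\pi_0$, $\bar\Sigma=16\pi_0$ and $\varepsilon=8C_s\pi_0$. The true law and $\delta_0$ both lie in $\mathcal P_k$, so Assumptions 1–3 of [1] hold.

Start at $x_0=0$. The first nonzero disturbance gives $x^{(1)}\ge2$, and $x^{(1)}\ge3/2$ holds from then on. The average quadratic cost is therefore at least $9/4$, while the right side of (9) tends to zero with $\pi_0$. So [1, Theorem 3] needs an additional hypothesis. Its shifting argument does not account for the penalty at the appended predicted state.

**Example 2 (order $\varepsilon$).** Let $D=(1/2,-2)^T$, $\mathcal U=\mathbb R$, $\mathcal X=[-1,1]^2$, $C_s=2$ and $w\equiv0$. Then $u^0=0$ for every $h$, so the design is nominally convergent. For $h=0$, the objective is, up to a constant,
$$3u^2+2\sqrt\varepsilon\,|u-2x^{(1)}|.$$
If $x^{(1)}\ge\sqrt\varepsilon/4$, the minimizer is $u=\sqrt\varepsilon/3$, which meets the terminal constraint. This half-plane is therefore invariant, and the cost on it is at least $\varepsilon/16$. Thus (24) is sharp in $\varepsilon$, and (25) can fail without (17).

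For any fixed $h$, the penalty moves the minimizer by at most $c(1+\varepsilon^{1/4})$, by (32) in Appendix A. The half-plane remains invariant for large $\varepsilon$. Hence the linear growth in (25) is also sharp.

**Example 3 (order $\varepsilon^2$).** Take the scalar plant with $A=0$, $B=D=Q=R=1$, $\mathcal U=\mathbb R$, $C_s=2$, $w\equiv0$ and
$$p(x)=8(x-1)_++8(-x-3)_+.$$
Then $P=1$, $u^0=0$, $\rho=0$, $\underline\gamma=1$ and $\gamma_h=3$, so (25) applies. For $\gamma>1$,
$$\max_v\{f_u(v)-\gamma v^2\}=\max\Big\{\frac{u^2}{\gamma-1},\ \frac{(u+4)^2}{\gamma-1}+8(u-1),\ \frac{(u-4)^2}{\gamma-1}-8(u+3)\Big\}.$$
Let $\varepsilon$ be small, $|u|\le\sqrt\varepsilon$ and $\gamma=3/(1-u)$. The first two entries are equal and exceed the third. Their maximizers, $u/(\gamma-1)$ and $(u+4)/(\gamma-1)$, can be mixed to have second moment $\varepsilon$. Weak duality is therefore tight, and
$$\Theta(u)=\frac{3\varepsilon}{1-u}+\frac{u^2(1-u)}{2+u}.$$
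The convex objective $2u^2+\Theta(u)$ is minimized at $u^*=-3\varepsilon/5+O(\varepsilon^2)$. From $x_0=1/2$, the terminal constraint is never active and $x_k=u^*$ for $k\ge1$. Hence $\mathcal J=\frac{18}{25}\varepsilon^2+O(\varepsilon^3)$, so the exponent $2$ in (25) is optimal.

## VI. Conclusion

Under Assumption 1, TSDR-MPC has a global cost bound that vanishes with the uncertainty exactly when it is nominally convergent. The optimal orders are then $\varepsilon$, $\bar\mu^2$ and $\operatorname{tr}\bar\Sigma$. A strong penalty with centered or recorded samples reduces the first to $\min\{\varepsilon^2,\varepsilon\}$. In case (U1), under the conditions of Theorem 2, the scheme is minimax optimal to first order in the covariance. We have not determined the exact constant when $\bar\mu^2$ is comparable to $\operatorname{tr}\bar\Sigma$.

## Appendix

### A. Proof of Lemma 1

We use the following perturbation estimate. Suppose that $\Psi-\|\cdot\|_H^2$ is convex, $\phi_1$ is $a$-Lipschitz and $|\phi_2|\le b$. Let $\bar u$ and $\bar u'$ minimize $\Psi$ and $\Psi+\phi_1+\phi_2$ over the same convex set. Then
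$$\|\bar u'-\bar u\|_H^2\le\Psi(\bar u')-\Psi(\bar u)\le a\|\bar u'-\bar u\|+2b,$$
and therefore
$$\|\bar u'-\bar u\|\le c(a+\sqrt b).\tag{32}$$

Let $\Theta_0$ be (11) with $\bar p$ omitted. It is a supremum of affine functions with slopes at most $cr_k$, so it is $cr_k$-Lipschitz. Since $\bar p$ is Lipschitz, $|\Theta-\bar p-\Theta_0|\le cr_k$. Now (32) gives (12).

If $\|x\|_P\le\delta_*$, then $\bar u^K$ is feasible and incurs no nominal penalty, so $u^0(x)=Kx$. In case (U1), $\bar u^K$ is always feasible, and (32) with $\phi_1=\bar p(z)$ gives $\|u^0(x)-Kx\|\le c$. In case (U2), $u^0$ is bounded because $\mathcal U$ is.

It remains to prove continuity at $x\neq0$. The feasible set has a closed graph, and the nominal minimizers are locally bounded by the preceding argument. The sequence generated by $K_f$ satisfies the terminal constraint strictly. By taking convex combinations with it, every feasible sequence is a limit of sequences that satisfy this constraint strictly. Each of these remains feasible at nearby states. Hence every limit of minimizers at states tending to $x$ is a minimizer at $x$. Uniqueness gives continuity. ∎

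### B. Proof of Proposition 1

(a) Summing (3) gives $V_0\le V_\infty$, so $V_j\le V_\infty\le\Gamma\|\cdot\|_Q^2$ for all $j$. Along the optimal trajectory for $V_N(x)$,
$$V_{N-i-1}(z_{i+1})=V_{N-i}(z_i)-L(z_i,u_i)\le qV_{N-i}(z_i).$$
Thus
$$\|z_N\|_P^2\le V_0(z_N)\le q^NV_N(x)\le\Gamma q^N\|x\|_Q^2.$$
The terminal constraint is therefore satisfied, so $u_0=u^0(x)$ and $z_1=T(x)$. Next,
$$V_N(z_1)\le V_\infty(z_1)\le V_N(x)-L(x,u_0)+V_\infty(z_N)-V_0(z_N).$$
The last difference is at most $\Gamma\|z_N\|_Q^2\le\alpha_N\|x\|_Q^2$, and it vanishes if $\|z_N\|_P\le\delta_*$. This proves (13) and its refinement. Summing (13) gives convergence.

(b) We have $p(x)\le c_*(\|x\|_*-1)_+$ and $(\|A_Kx\|_*-1)_+\le\beta(\|x\|_*-1)_+$. By (3),
$$V_0(A_Kx)+L(x,Kx)-V_0(x)\le\big((c_*+h_f)\beta-h_f\big)(\|x\|_*-1)_+\le0.$$
Hence $V_N\le V_{N-1}\le\dots\le V_0$. The optimizer satisfies $\|z_N\|_P^2\le V_0(x)$, and so it meets the terminal constraint. Therefore
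$$V_N(T(x))\le V_{N-1}(T(x))=V_N(x)-L(x,u^0(x)),$$
which gives convergence. ∎

### C. Proof of Proposition 2

Drop the index $k$, and let $\|x\|_P\le\delta_*$ so that $\bar u^K$ is feasible. Put $z=\bar Ax+\bar B\bar u^K$. By (3), $\|z\|_{\bar Q}\le\|A_Kx\|_P$.

1) *Reduction to a subgradient.* Let $\bar u^K+\Delta$ be the optimal sequence. Strong convexity of (10) gives
$$\Theta(z)\ge2\|\Delta\|_H^2+\Theta(z+\bar B\Delta).$$
Hence every $g\in\partial\Theta(z)$ satisfies $2\|\Delta\|_H^2\le-g^T\bar B\Delta$. Since $\|\bar B\Delta\|_{\bar Q}\le\|\Delta\|_H$, (10) yields
$$\|u-Kx\|_S\le\|\Delta\|_H\le\tfrac12\|g\|_{\bar Q^{-1}}.\tag{33}$$

Choose $b>0$ such that $\bar p$ vanishes on the ball of radius $3b$, and take $\delta\le1$ so small that $\|z\|<b$. By Markov's inequality, every law in the ambiguity set satisfies
$$\mathbb P(\|D_sv\|>b)\le cr^2.\tag{34}$$
On the ball of radius $b$, each function $z'\mapsto\mathbb E_{\mathbb P}f_{z'}(v)$ is therefore $c(r+r^2)$-Lipschitz. So is $\Theta$, and (33) gives (15).

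2) *The multiplier.* Assume $\varepsilon>0$, and put $\gamma_1=(1+1/\theta)\underline\gamma<\gamma_h$. Let $v^\sigma$ be the transformed samples. For $\gamma>\underline\gamma$, define the finite convex function
$$\psi(\gamma)=\gamma\varepsilon+\frac1n\sum_\sigma\max_v\big\{f_z(v)-\gamma\|v-v^\sigma\|^2\big\}.$$
Integrating over a coupling gives $\Theta(z)\le\psi(\gamma)$.

By (14), there is a fixed $v^\circ$ with $a^\circ:=f_0(v^\circ)-\gamma_1\|v^\circ\|^2>0$. For small $\delta$,
$$\psi(\gamma_1)\ge f_z(v^\circ)-\gamma_1(\|v^\circ\|+\sqrt s)^2\ge a^\circ/2 .$$
On the other hand, $f_z(v)\le c_2(\|z\|^2+\|v\|^2)$ for some $c_2>0$. With $\gamma_2=\gamma_1+2c_2$ and $\delta$ small,
$$\psi(\gamma_2)\le\gamma_2\varepsilon+c_2(\|z\|^2+2s)<a^\circ/2 .$$
Also $\psi(\gamma)\to\infty$ as $\gamma\to\infty$. Thus $\psi$ has a minimizer $\gamma^*>\gamma_1$.

3) *A worst-case law.* For $\gamma$ near $\gamma^*$, the maximizers in $\psi$ lie in a compact set. By Danskin's theorem, the subdifferential of the $\sigma$th maximum is the convex hull of the values $-\|v-v^\sigma\|^2$ over its maximizers $v$. Since $0\in\partial\psi(\gamma^*)$, each sample can be split among its maximizers so that the total transport cost is exactly $\varepsilon$. The resulting finitely supported law $\mathbb P^*$ has $\mathbb E_{\mathbb P^*}f_z=\psi(\gamma^*)$. It therefore attains $\Theta(z)$.

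4) *Its mean.* At each atom $v$, choose $\pi(v)\in\partial\bar p(z+D_sv)$. Let $\mu^*$ and $\bar\pi$ be the means of $v$ and $\pi(v)$ under $\mathbb P^*$. By (34), $\|\bar\pi\|\le cr^2$. Since $\mathbb P^*$ attains the supremum,
$$g=2\bar QD_s\mu^*+\bar\pi\in\partial\Theta(z).\tag{35}$$
An atom $v$ coming from $v^\sigma$ remains a maximizer when $\bar p$ is replaced by its supporting affine function at $z+D_sv$. Hence
$$\gamma^*(v-v^\sigma)=D_s^T\bar Qz+Yv+\tfrac12D_s^T\pi(v).$$
Averaging gives
$$\mu^*=(\gamma^*I-Y)^{-1}\Big(D_s^T\bar Qz+\gamma^*(C_s/2)^{1/2}m+\tfrac12D_s^T\bar\pi\Big).$$
A singular value decomposition of $\bar Q^{1/2}D_s$ shows that
$$\big\|\bar Q^{1/2}D_s(\gamma^*I-Y)^{-1}D_s^T\bar Q^{1/2}\big\|=\frac{\underline\gamma}{\gamma^*-\underline\gamma}\le\theta,\qquad \|\gamma^*(\gamma^*I-Y)^{-1}\|\le1+\theta.$$
Therefore $\|D_s\mu^*\|_{\bar Q}\le\theta\|z\|_{\bar Q}+c(\|m\|+r^2)$. Together with (33) and (35), this gives (16).

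If $\varepsilon=0$, then $\mathbb P^*$ is the empirical law. Formula (35) holds with $\mu^*=(C_s/2)^{1/2}m$, and (16) follows directly. ∎

### D. Proof of Lemma 4

Let $V$ be convex with $0\le V\le c\|\cdot\|^2$, and let $g\ne0$ be a subgradient at $x\neq0$. Evaluating $V$ at $x+\|x\|g/\|g\|$ gives $\|g\|\le4c\|x\|$. Hence $V$ satisfies the estimate in (W2). This applies to $V_N$ and $V_\infty$.

Put $\nu=2R_1^2$ and take $\eta^2\le\min\{\delta_*^2,\nu\}$. Define $W=\phi\circ V_N$, where
$$\phi(a)=a+\min\{a,\eta^2\}+\begin{cases}(a-\nu)_+&\text{in case (U1)},\\2\alpha_N(a-\eta^2)_+&\text{in case (U2)}.\end{cases}$$
All slopes of $\phi$ lie in $[1,2]$, and $V_N=\|\cdot\|_P^2$ on $\{\|x\|_P\le\delta_*\}$. This gives (W1), (W2) and $W\le2V_N$.

*Property (W3).* Write $L=L(x,u^0(x))\le V_N(x)$. In case (U2), all slopes are at least $1+2\alpha_N\ge1/(1-\alpha_N)$, so (13) suffices.

In case (U1), suppose first that $V_N(x)\le2\nu$. Then $q^NV_N(x)\le\delta_*^2$, so $V_N$ decreases by at least $L$, and so does $W$. If $V_N(x)>2\nu$, then $V_N(T(x))\le V_N(x)-L/2$. The interval $[V_N(x)-L/2,\,V_N(x)]$ lies above $\nu$, where $\phi$ has slope $2$. Again $W$ decreases by at least $L$.

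*Property (W4).* Let $x=Dw$. Since $\kappa\ge3$, Lemma 3 gives $w^TMw\ge4\|x\|_P^2$. If $\|x\|_P\le\delta_*$, then $W(x)\le2\|x\|_P^2\le w^TMw$.

In case (U1), the LQR feedback gives $V_N(x)\le V_\infty(x)\le\|x\|_P^2+R_1\|x\|_P$. If $V_N(x)>\nu$, this forces $\|x\|_P>R_1$, and then
$$W(x)\le2V_N(x)\le4\|x\|_P^2\le w^TMw.$$

In all remaining cases, $\|x\|_P>\delta_*$ and
$$W(x)\le\vartheta V_\infty(x)+\eta^2\le\vartheta\,w^TMw+\eta^2\|x\|_P^2/\delta_*^2 .$$
This proves (W4). ∎
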